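# Optimal integrative sparse principal component analysis with random loadings

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H25, 62C12

**Keywords:** Adaptive estimation; Integrative analysis; Phase transition; Sparse PCA

## Abstract

Integrative sparse principal component analysis (PCA) estimates leading eigenvectors from several independent datasets by exploiting similarity in their supports, signs or magnitudes. We determine how much can be gained in this way. Each dataset has one spike and white Gaussian noise of known variance. The loadings are iid across variables, with an arbitrary joint law across datasets. We assume that each dataset carries diverging information, that no variable dominates a component, and that the number and imbalance of the datasets grow slowly enough, with polynomial growth allowed. The optimal mean squared cosine in each dataset is then given by a variational formula, up to an arbitrarily small relative change in the spikes. The formula covers dense and sparse loadings and bounded and diverging sample sizes. Under additional latent class and polynomial growth conditions, one procedure attains it without knowing the spikes, the sparsity or the form of similarity. No running time guarantee is claimed. In a balanced model with a fixed spike, $M$ datasets and about $k$ relevant variables out of $d$, sign agreement does not move the recovery threshold when $M\ll\ln(d/k)$. When $M\gg\ln(d/k)$, it lowers the required sample size per dataset from at least order $k$ to an explicit multiple of $k\ln(d/k)/M$.

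## 1. Introduction

When variables greatly outnumber subjects, a single study may say almost nothing about its leading principal component, even if that component is sparse [6]. Fang et al. [7] proposed integrative sparse PCA (iSPCA) for the common situation in which several studies measure the same variables. A composite penalty selects variables jointly, and contrasted penalties encourage similar magnitudes or signs. Their simulations show large gains, but their theory does not account for them. It requires every dataset to be strong on its own, gives a rate that does not improve with the number of datasets, and makes the contrasted penalty asymptotically negligible. It thus leaves open how small an angle integration can deliver, which kinds of similarity matter, and whether the right contrast can be learned.

Exact answers are known in neighboring settings. For one dataset with proportional dimensions and a fixed law for the loadings, the replica formula predicted in [10] is proved, in its rectangular form, in [3,13]. Barbier and Macris [2] reach sublinear sparsity in the spiked covariance model, with sample size proportional to $d$ and $k\asymp d^{1-\beta}$, $\beta<1/3$. Niles-Weed and Zadik [15] treat all sublinear sparsities in an additive Gaussian model whose nonzero loadings have equal magnitude. Multi-view models are studied in [18,22]. Reeves [18] allows the number of components to grow, with errors measured on the scale of the ambient dimension, which in sparse problems can far exceed the total information. Empirical Bayes PCA [14,24] learns the law of the loadings, starting from informative sample eigenvectors. See also [12] for partial pooling across studies.

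We consider single-spike datasets with random loadings, under the regularity conditions of Section 2.4, and go beyond these results in three respects.

1. We find the optimal accuracy in each dataset under any dependence of the loadings across datasets (Theorem 1). The underlying error bound does not involve $d$. One formula therefore covers sublinear sparsity, bounded sample sizes, vanishing or diverging spikes, and polynomially many datasets.
2. If the dependence has a latent class approximation, a single procedure attains this accuracy (Theorem 2). This includes cases in which every dataset is useless by itself.
3. For sparse loadings, with a fixed number of comparable datasets or many exchangeable ones, the formula reduces to an explicit threshold rule (Theorem 3). This rule shows when sign agreement helps.

The proof builds on adaptive interpolation [1,3], with the order-preserving paths and the continuous-time overlap bound of [18]. The new ingredients are dimension-free estimates relative to the information in each dataset, and the passage from the resulting formula to individual angles under a misspecified prior.

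Section 2 presents the model, the procedure and the theorems. Section 3 evaluates the formula in two examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1. Data and model

For $m\in\{1,\ldots,M\}$ we observe the $d\times n_m$ matrix

$$X^{(m)}=\sqrt{\lambda_m}\,u^{(m)}v^{(m)\top}+Z^{(m)}.\tag{1}$$

The entries of $Z^{(m)}$ are iid $\mathcal N(0,1)$, and the score vector $v^{(m)}$ is uniform on the sphere of radius $\sqrt{n_m}$. The noise matrices, the score vectors and the $d\times M$ loading matrix are independent. The rows $(u_i^{(1)},\ldots,u_i^{(M)})$ of the loading matrix are iid copies of $U\sim\Pi$, where $EU_m^2=1/d$. All of $M,n_m,\lambda_m,\Pi$ may depend on $d$, and limits are taken as $d\to\infty$.

The law $\Pi$ describes the similarity across datasets. An atom at the origin gives joint sparsity, and zeros in only some coordinates give the heterogeneity structure of [7]. Mass on the two orthants of constant sign gives sign agreement. Mass near the diagonal gives similar magnitudes.

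Gaussian samples with covariance $I_d+\lambda_mu^{(m)}u^{(m)\top}$ have Gaussian scores. Conditionally on the score norms they follow (1), with $\lambda_m$ replaced by the realized spike $\lambda_m\|v^{(m)}\|^2/n_m$. Our results apply to them in this conditional sense, which is what allows $n_m$ to stay bounded.

As in [7], accuracy is measured by the angle. Define

$$\mathcal C_m(t)=\sup_{w}E\cos^2\mathrm{Angle}(w,u^{(m)})$$

in the model with all spikes multiplied by $t$. The supremum is over all, possibly randomized, estimators that use the $M$ datasets and know $\Pi$ and the spikes.

### 2.2. A normal means problem

For $q\in[0,\infty)^M$, consider one variable observed in standard Gaussian noise:

$$y_m=\sqrt{n_m\lambda_mq_m}\,U_m+z_m,\qquad m\in\{1,\ldots,M\}.$$

With KL denoting the Kullback–Leibler divergence, set

$$K(q)=d\,\mathrm{KL}\{\mathrm{law}(y)\,\|\,\mathcal N(0,I_M)\},\qquad R_m(q)=d\,E\{E(U_m\mid y)^2\}\in[0,1].$$

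Let $\psi(x)=x-\ln(1+x)$, and let $q^*$ be any maximizer over $[0,1)^M$ of

$$K(tq)-\sum_{m=1}^M\frac{n_m}2\,\psi(-q_m).\tag{2}$$

Define $a_m(t)=R_m(tq^*)$.

Here $q_m$ represents how well the scores of dataset $m$ are known. The first term of (2) is the evidence supplied by the variables at that precision, and the second is the cost of reaching it. For $M=1$ and a normal $\Pi$, solving (2) returns the classical eigenvector formula of [16].

### 2.3. iSPCA with a learned contrast

We replace the choice of a penalty by a working prior for $\theta^{(m)}=\sqrt{\lambda_m}u^{(m)}$. It groups variables into classes with their own cross-study patterns, an idea used for differential expression in [21].

- Draw $(N,\nu,H)$ uniformly from $\{1,\ldots,d\}^3$, and form the grid $\{0\}\cup\{\pm e^{j/\nu}:j\in\mathbb Z,\ |j|\le H\}$.
- Draw weights for $N$ classes and, for each class and dataset, a distribution on the grid. All these draws are independent and uniform on the relevant simplex.
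- Assign the variables independently to classes. Then draw the $\theta_i^{(m)}$ independently from the corresponding distributions.

**Algorithm 1.** Fix $\varepsilon\in(0,1/4]$.

1. Draw $t$ uniformly from $[1-\varepsilon,1]$. Set $Y^{(m)}=\sqrt t\,X^{(m)}+\sqrt{1-t}\,\tilde Z^{(m)}$, using fresh standard Gaussian noise.
2. Compute the posterior under the working prior, treating the columns of $Y^{(m)}$ as iid $\mathcal N(0,I_d+t\theta^{(m)}\theta^{(m)\top})$.
3. Return a leading left singular vector $\hat u^{(m)}$ of
$$E\left\{\frac{\theta^{(m)}\theta^{(m)\top}}{1+t\|\theta^{(m)}\|^2}\,\Big|\,Y^{(1)},\ldots,Y^{(M)}\right\}Y^{(m)}.$$

### 2.4. Statistical properties

The information in dataset $m$ is measured by $J_m=n_m\lambda_m^2/(1+\lambda_m)$. Write

$$J=\min_mJ_m,\qquad T=\sum_mJ_m,\qquad\Lambda=T/J.$$

Thus $\Lambda\ge M$, with equality for a balanced design. The following conditions involve a sequence $\kappa\to\infty$.

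**Condition 1.** *$J\ge\kappa$, and $\max_mU_m^2\le1/\kappa$ almost surely.*

**Condition 2.** *$\Lambda^{10}=o(\kappa)$.*

**Condition 3.** *For some constant $c$, all $n_m$ and $\lambda_m$ are at most $d^c$. Moreover, $U$ can be coupled with a vector $U'$ whose law is a mixture of $N$ product laws, such that*

$$\max_mU_m'^2\le1/\kappa,\qquad d\sum_mJ_mE(U_m-U'_m)^2=o(J),\qquad N\Lambda^2\ln^3d=o(\kappa).$$

Condition 1 says that no variable dominates a component. If about $k$ variables have loadings of order $k^{-1/2}$, then $\kappa\asymp\min(k,J)$ will do. Condition 2 limits the number and imbalance of the datasets. Neither condition requires $k$ or $n_m$ to be comparable to $d$. Condition 3 is used only for adaptation.

**Theorem 1.** *Suppose that Conditions 1–2 hold. For every fixed $\varepsilon\in(0,1/2]$, uniformly in $m$,*

$$a_m(1-\varepsilon)-o(1)\le\mathcal C_m(1)\le a_m(1+\varepsilon)+o(1).$$

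In particular, if $a_m(t)$ converges for $t$ near 1 to a function that is continuous at 1, then $\mathcal C_m(1)$ converges to its value there. The slack $\varepsilon$ accommodates jumps, which do occur (Section 3).

**Theorem 2.** *Suppose that Conditions 1–3 hold. Uniformly in $m$, the output of Algorithm 1 satisfies*

$$E\cos^2\mathrm{Angle}(\hat u^{(m)},u^{(m)})\ge a_m(1-\varepsilon)-o(1)\ge\mathcal C_m(1-2\varepsilon)-o(1).$$

Up to an arbitrarily small loss of signal strength, no penalty or tuning rule can therefore improve on Algorithm 1 in any dataset, even with knowledge of $\Pi$.

The formula simplifies for sparse loadings.

**Condition 4.** *$k/d\to0$. With probability $1-k/d$, $U=0$. Otherwise $U=x/\sqrt k$, where $Ex_m^2=1$ and, given a latent type $\tau$, the $x_m$ are independent with laws $G_{\tau m}$ on a fixed interval $[-b,b]$. One of the following holds:*

*(i) $M$ is fixed, $\Lambda$ is bounded, and $\tau=x$, so that the $G_{\tau m}$ are point masses;*

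*(ii) $M\to\infty$, and $n_m,\lambda_m,G_{\tau m}$ do not depend on $m$.*

The law of $\tau$ is arbitrary. Put $L=\ln(d/k)$ and $s_m=n_m\lambda_m/k$. Let $D_G(\gamma)$ be the KL divergence of the law of $\sqrt\gamma\,x+z$ from $\mathcal N(0,1)$, where $x\sim G$ and $z\sim\mathcal N(0,1)$ are independent. Define

$$\bar K(q)=k\,E\Big\{\sum_mD_{G_{\tau m}}(s_mq_m)-L\Big\}_+.\tag{3}$$

Let $\bar q$ maximize (2) with $\bar K$ in place of $K$, over constant vectors in case (ii). Set

$$A=\Big\{\tau:\sum_mD_{G_{\tau m}}(ts_m\bar q_m)>L\Big\},\qquad\bar a_m(t)=2E\big\{\mathbf 1(\tau\in A)\,D'_{G_{\tau m}}(ts_m\bar q_m)\big\}.$$

**Theorem 3.** *Under Conditions 1, 2 and 4, Theorem 1 holds with $\bar a_m$ in place of $a_m$.*

Thus the evidence for a variable adds up over datasets, while the search cost $L$ is paid once. Types outside $A$ contribute nothing. Those in $A$ contribute what they would in the normal means problem if their type were known.

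Condition 3 is mild in this setting. Suppose that $\kappa$ is at least a positive power of $d$, and that $n_m,\lambda_m$ grow at most polynomially. In case (i), Condition 3 follows by rounding $x$ to mesh $1/\ln d$. In case (ii) it holds whenever the number of types is bounded. It also holds for every law of $\tau$ if $M=o(\ln^2d)$. Indeed, bounded quantile functions have $L^2$ nets of radius $\eta$ and size $e^{O(1/\eta)}$ [19, Theorem 2.7.5], and one can take $1/\ln d\ll\eta\ll M^{-1/2}$.

### 2.5. Computation

Given the scores and the class distributions, the working posterior factorizes over variables, which suggests Gibbs sampling. We make no claim about its running time. Even for one dataset, reductions from the planted clique problem indicate that the statistical limit cannot in general be reached in polynomial time [4]. Theorems 1–3 are benchmarks for all procedures, efficient or not.

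## 3. Examples

### 3.1. A fixed number of datasets

In case (i), $D_{G_{\tau m}}(\gamma)=\gamma x_m^2/2$. The limit depends only on the law of $(x_1^2,\ldots,x_M^2)$, so sign agreement has no first-order effect. Writing the positive part in (3) as a maximum over sets of types, and maximizing over $q$ first by (A.5) below, shows that $A$ maximizes

$$\sum_m\frac{n_m}2\,\psi\big(t\lambda_mE[x_m^2\mathbf 1_A]\big)-kL\Pr(A),\qquad\text{with }\ \bar a_m(t)=E[x_m^2\mathbf 1_A].\tag{4}$$

A related maximization over subsets governs the recovery of planted subgraphs [9].

Because $\psi$ is convex, information can travel along chains of overlapping supports. Take three datasets and two equally likely types, $x=(\sqrt2,1,0)$ and $x=(0,1,\sqrt2)$. Let $k\to\infty$ and $\lambda_m\to0$, with $n_m\lambda_m^2/(4kL)$ tending to $0.45$, $0.40$ and $0.25$. Table 1 lists the limits of (4) divided by $kL$ at $t=1$. The empty set has value zero.

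**Table 1.** Criterion (4) and the optimal limiting angles.

| Datasets used | First type | Second type | Both types | Angles |
|---|---|---|---|---|
| 1, 2, 3 | 0.05 | −0.15 | 0.10 | 0°, 0°, 0° |
| 1, 2 | 0.05 | −0.40 | −0.15 | 0°, 45° |
| 2, 3 | −0.40 | −0.15 | −0.35 | 90°, 90° |
| 1, 3 | −0.05 | −0.25 | −0.30 | 90°, 90° |

Each dataset is useless alone, yet together they give consistent estimates. Adding dataset 1 moves the angle in dataset 3 from 90° to 0°, although the two share no relevant variable.

### 3.2. Many datasets and the value of sign agreement

In case (ii), let $x_m=\sigma g_m$. Here $\sigma$ is a fair sign attached to the variable, and the $g_m$ are iid from a fixed law $G$ on $[-b,b]$ with second moment one and mean $\mu$. Unrelated signs give $\mu=0$, common signs give $\mu>0$, and identical loadings give $\mu=1$.

**Corollary 1.** *In this model, let $\lambda$ be fixed, $k/d\to0$, $M\to\infty$ and $M^{10}=o\{\min(k,n)\}$. Let $\alpha\in(0,\infty)$.*

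*(a) If $M/L\to0$ and $Mn\psi(\lambda)/(2kL)\to\alpha$, then $\mathcal C_m(1)\to0$ for $\alpha<1$ and $\mathcal C_m(1)\to1$ for $\alpha>1$, whatever $G$ is.*

*(b) If $M/L\to\infty$, $\mu\ne0$ and $Mn\psi(\mu^2\lambda)/(2kL)\to\alpha$, then $\mathcal C_m(1)\to0$ for $\alpha<1$ and $\mathcal C_m(1)\to\mu^2$ for $\alpha>1$.*

*(c) If $\mu=0$ and $n\le k/(4b^4\lambda^2)$, then $\mathcal C_m(1)\to0$.*

With $o(L)$ datasets, a common support is as good as identical loadings. With many more, a common support alone cannot bring $n$ below order $k$, while any fixed $\mu\neq0$ lets the required $n$ keep falling like $1/M$. For example, with $k=d^\beta$, $0<\beta<1$, and $M\asymp k^{1/12}$, the saving is polynomial in $d$. For $M\asymp L$, Theorem 3 gives a threshold that depends on $G$ through $D_G$.

## 4. Discussion

We have determined the accuracy available to integrative sparse PCA with random loadings, and shown that under a latent class condition the form of similarity can be learned at no first-order cost. The results also delimit the role of the sign-based contrast of [7]. In the model of Section 3.2, it begins to matter when the number of datasets is comparable to $\ln(d/k)$. This is a small number in practice: $d=1000$ and $k=30$ give about $3.5$.

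The analysis assumes one spike per dataset, known white Gaussian noise and iid rows of loadings. It concerns the limiting angle, and says nothing about the rate when that angle tends to zero. We have not optimized the exponent in Condition 2 or studied finite-sample behavior. The best accuracy attainable in polynomial time is not determined here.

## Appendix

### Notation and standard facts

Throughout, Conditions 1–2 hold, $d$ is large, and $C$ denotes constants independent of $d$ and $m$. Products of vectors in $\mathbb R^M$ are coordinatewise, and $\mathbf e_m$ is the $m$th coordinate vector. We drop the index $m$ where possible.

The variable $\|u\|^2$ has mean one and is a sum of independent terms in $[0,1/\kappa]$. Hence $Ee^{\|u\|^2}\le C$ and $\mathrm{Var}\|u\|^2\le1/\kappa$. For a unit vector $w$, we may therefore replace $E\cos^2\mathrm{Angle}(w,u)$ by $E(w^\top u)^2$, at a cost of at most $\kappa^{-1/2}$.

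Put $\omega_m=\lambda_m/(1+\lambda_m)$ and $\xi^{(m)}=v^{(m)}/\sqrt{n_m\omega_m}$. For $(t,h,r)\in[0,8]^{3M}$, consider the experiment in which, for every $m$,

$$\sqrt{t_mJ_m}\,u^{(m)}\xi^{(m)\top},\qquad\sqrt{h_mJ_m}\,u^{(m)},\qquad\sqrt{r_mJ_m}\,\xi^{(m)}$$

are observed in independent standard Gaussian noise. Model (1) is the case $(\mathbf 1,0,0)$. Let $\mathcal L$ be the likelihood ratio against pure noise, $F(t,h,r)=E\ln\mathcal L$, and $\langle\cdot\rangle$ the posterior mean. Write

$$\bar u=\langle u\rangle,\quad\bar\xi=\langle\xi\rangle,\quad S=\langle u\xi^\top\rangle,\quad V=\langle uu^\top\rangle-\bar u\bar u^\top,$$

$$p=E\|\bar u\|^2\le1,\qquad\tilde p=E\|\bar\xi\|^2,\qquad P=E\|S\|_F^2.$$

Smaller parameters can be simulated by adding noise, so $p,\tilde p,P$ are nondecreasing in all $3M$ parameters. The signals are bounded, so $F$ is smooth. The first and second derivative identities for Gaussian channels [8,17] give

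$$\frac{\partial F}{\partial t_m}=\frac{J_mP_m}2,\quad\frac{\partial F}{\partial h_m}=\frac{J_mp_m}2,\quad\frac{\partial F}{\partial r_m}=\frac{J_m\tilde p_m}2,\quad\frac{\partial p_m}{\partial h_m}=J_mE\|V\|_F^2,\tag{A.1}$$

as well as

$$\partial_mK=\tfrac12n_m\lambda_mR_m,\qquad\partial_l\partial_mK=\tfrac d2\,n_l\lambda_ln_m\lambda_m\,E\{\mathrm{Cov}(U_l,U_m\mid y)^2\}.$$

Thus $K$ is supermodular and, by the Schur product theorem, convex.

For $t\in[1/2,2]^M$ and $h\in[0,1]^M$, define

$$\Phi(t,h)=\max_{q\in[0,1)^M}\Big\{K(tq+\omega h)-\sum_m\frac{n_m}2\psi(-q_m)\Big\},$$

and let $a_m=a_m(t,h)=R_m(tq+\omega h)$ at any maximizer. The first-order condition, which also holds when $q_m=0$, is

$$q_m=\frac{t_m\lambda_ma_m}{1+t_m\lambda_ma_m}\le2\omega_m.\tag{A.2}$$

Keeping this $q$ fixed and using the convexity of $K$, we get

$$\Phi(t',h')\ge\Phi(t,h)+\sum_m\frac{J_m}2\Big\{(t'_m-t_m)\frac{\chi_m(t_ma_m)}{t_m}+(h'_m-h_m)a_m\Big\},\tag{A.3}$$

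where $\chi_m(x)=(1+\lambda_m)x^2/(1+\lambda_mx)$. Since $\chi_m(x)/x$ is increasing,

$$\chi_m(x)-\chi_m(y)\ge\chi_m(x-y)\ge(x-y)^2/2\qquad(0\le y\le x\le2).\tag{A.4}$$

Finally, for $x\ge0$ and $q\in[0,1)$,

$$\psi(x)+\psi(-q)\ge qx,\quad\text{with equality at }q=x/(1+x).\tag{A.5}$$

### Four lemmas

**Lemma 1.** *Let $B$ be the operator norm of the conditional expectation of $\xi\xi^\top$ given the loadings and the observations. Then $EB^4\le C$. Consequently $\|\bar u\|$, $\|\bar\xi\|^2$ and $\|S\|_F$ have bounded fourth moments, $E\|S\xi\|^2\le C$, and*

$$\|S-\bar u\bar\xi^\top\|_F^2\le\|V\|_{\rm op}\langle B\rangle.\tag{A.6}$$

*Proof.* If $\lambda>1$, then $B\le1/\omega\le2$. Let $\lambda\le1$, so that $n\ge2$, $n\omega\ge1$ and $\omega\ge\lambda/2$.

The conditional law of $e=\sqrt\omega\,\xi$ is an exponential tilt of the uniform law on the unit sphere. In terms of the true $e$, its natural parameter is $n\lambda\beta e+\sqrt{n\lambda\beta}\,z$, where $\beta=t\|u\|^2+r$ and $z\sim\mathcal N(0,I_n)$. Let $x$ be the norm of this parameter. The coordinate $c$ in its direction has density proportional to $\exp(xc)(1-c^2)^{(n-3)/2}$. Under this law, integration by parts gives

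$$nEc^2=1+xE\{c(1-c^2)\}\le1+x(Ec^2)^{1/2},$$

so $Ec^2\le2/n+x^2/n^2$. By symmetry the other eigenvalues of the second moment matrix are at most $1/(n-1)\le2/n$. Hence

$$B\le\frac{2/n+x^2/n^2}{\omega}\le2+4\beta^2+4\beta\|z\|^2/n,$$

which proves the first claim.

Let $\xi^*$ be the conditional mean of $\xi$ given the loadings and the observations. Then $\|\xi^*\|^2\le B$, $\bar\xi=\langle\xi^*\rangle$ and $S=\langle u\xi^{*\top}\rangle$, which gives the moment bounds. Next,

$$E\|S\xi\|^2=E\,\mathrm{tr}(S^\top S\langle\xi\xi^\top\rangle)\le E\{\|S\|_F^2\langle B\rangle\}\le C.$$

The $j$th column of $S-\bar u\bar\xi^\top$ is the posterior covariance of $u$ and $\xi_j^*$. Its squared norm is at most $\|V\|_{\rm op}\langle\xi_j^{*2}\rangle$, and summing over $j$ proves (A.6). □

**Lemma 2.** *$\mathrm{Var}(\ln\mathcal L)\le CT^2/\kappa$.*

*Proof.* By the Gaussian Poincaré inequality [5], the expected conditional variance given the loadings and scores is at most

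$$\sum_mJ_m(t_mP_m+h_mp_m+r_m\tilde p_m)\le CT\le CT^2/\kappa.$$

By rotation invariance, the conditional mean does not depend on the scores. Call it $f(u)$, where $u$ now denotes the whole loading matrix. The function $f$ is convex, because $\ln\mathcal L$ is convex in the observations and these are affine in $u$. Its gradient in $u^{(m)}$ is

$$\nabla_mf=J_mE(t_mS\xi+h_m\bar u\mid u),$$

which has $L^2$ norm at most $CJ_m$ by Lemma 1.

Let $u^{[i]}$ be $u$ with row $i$ resampled. Convexity gives $f(u)-f(u^{[i]})\le2\kappa^{-1/2}\sum_m|\partial_{im}f(u)|$. The Efron–Stein inequality [5] and Minkowski's inequality now yield

$$\mathrm{Var}f\le\sum_iE\{f(u)-f(u^{[i]})\}_+^2\le\frac4\kappa\Big(\sum_m\|\nabla_mf\|_{L^2}\Big)^2\le\frac{CT^2}\kappa.\qquad\square$$

**Lemma 3.** *Let $(W,\sigma)$ be $(u^{(m)},h_m)$ or $(u^{(m)}\xi^{(m)\top},t_m)$. Suppose that all parameters are at most 7 and $0<\delta\le1$. Let $\Delta$ be the increase in $E\|\langle W\rangle\|^2$ when $\sigma$ increases by $\delta$, matrices being given the Frobenius norm. Then*

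$$\big\|\,\|\langle W\rangle\|^2-E\|\langle W\rangle\|^2\big\|_{L^{4/3}}\le C\sqrt\Delta+\frac{C\Lambda}{\delta\sqrt\kappa}.$$

*Proof.* Realize this channel as $s\sqrt{J_m}\,W$ plus a standard Brownian motion at time $s$. Let $W_s$ be the posterior mean at time $s$, given also the other channels. The innovation form of the likelihood ratio [11] is

$$\ln\mathcal L_{\sigma+\delta}-\ln\mathcal L_\sigma=\frac{J_m}2\int_\sigma^{\sigma+\delta}\|W_s\|^2ds+\sqrt{J_m}\int_\sigma^{\sigma+\delta}W_s\cdot d\mathsf B_s,$$

where $\mathsf B$ is a Brownian motion. The last term has variance at most $CJ_m\delta$. By Lemma 2, the standard deviation of $\delta^{-1}\int_\sigma^{\sigma+\delta}\|W_s\|^2ds$ is therefore at most $C\Lambda/(\delta\sqrt\kappa)$.

Since $W_s$ is a martingale, $E\|W_s-W_\sigma\|^2\le\Delta$ on this interval. By Hölder's inequality and Lemma 1, $\|W_s\|^2-\|W_\sigma\|^2$ has $L^{4/3}$ norm at most $C\sqrt\Delta$. Combining the two bounds proves the claim. □

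**Lemma 4.** *Let $v$ be uniform on the sphere of radius $\sqrt n$, and let $\mathcal P$ be the law of $\sqrt x\,v+z$, with independent $z\sim\mathcal N(0,I_n)$. Then*

$$\mathrm{KL}\{\mathcal P\|\mathcal N(0,I_n)\}-\frac n2\psi(x)=\mathrm{KL}\{\mathcal P\|\mathcal N(0,(1+x)I_n)\}\in\Big[0,\tfrac12\ln(1+x)\Big].$$

*Proof.* Both expressions equal $\frac n2\ln(1+x)-I(v;\sqrt x\,v+z)$, where $I$ is mutual information. Let $g\sim\mathcal N(0,I_n)$, $e=g/\|g\|$ and $y=\sqrt x\,g+z$. Then

$$\tfrac n2\ln(1+x)=I(\|g\|;y)+I(e;y\mid\|g\|).$$

The first term is at most $I(\|g\|;y\mid e)\le\frac12\ln(1+x)$, because $\mathrm{Var}\|g\|\le1$. The second is at most $I(v;\sqrt x\,v+z)$, because mutual information is concave in the signal-to-noise ratio. □

### The variational formula

**Proposition 1.** *Uniformly in $t\in[1/2,2]^M$ and $h\in[0,1]^M$,*

$$|F(t,h,0)-\Phi(t,h)|\le CT\Lambda^{1/4}\kappa^{-1/8}=o(J).$$

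*Proof.* Put $\eta=\Lambda^{1/4}\kappa^{-1/8}$ and $\delta=\eta^3$. Condition 2 gives $T\eta=o(J)$. For $\zeta\in(0,2\eta]$, follow the path $((1-s)t,h(s),r(s))$, $s\in[0,1]$, defined by

$$h(0)=h+\zeta\mathbf 1,\quad r(0)=\zeta\mathbf 1,\qquad\dot h_m=t_mq_m(s)/\omega_m,\quad\dot r_m=t_mp_m,$$

where $p_m$ is evaluated at the current point. We use two choices of $q(s)$:

- (L) $q(s)$ is constant and equal to a maximizer for $\Phi(t,h)$;
- (U) $q_m(s)=t_m\lambda_mp_m/(1+t_m\lambda_mp_m)$.

In both cases $q_m\le2\omega_m$, so the path stays in $[0,7]^{3M}$. By (A.1),

$$\frac{dF}{ds}=\sum_m\frac{n_m}2t_m\lambda_mq_mp_m+\sum_m\frac{t_mJ_m}2(p_m\tilde p_m-P_m).\tag{A.7}$$

*The remainder.* We have

$$|P-p\tilde p|\le E\big|\|S\|_F^2-\|\bar u\|^2\|\bar\xi\|^2\big|+E\big\{\big|\|\bar u\|^2-p\big|\,\|\bar\xi\|^2\big\}.$$

Apply Hölder's inequality, with (A.6) and (A.1) for the first term and Lemma 3 for the second. This gives

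$$|P_m-p_m\tilde p_m|\le C\Big(\frac1{J_m}\frac{\partial p_m}{\partial h_m}\Big)^{1/4}+C\sqrt{\Delta_m}+\frac{C\Lambda}{\delta\sqrt\kappa},\tag{A.8}$$

where $\Delta_m$ is the increase in $p_m$ when $h_m$ increases by $\delta$.

The vector field is smooth and nondecreasing in each coordinate of $(h,r)$. Its linearized equation therefore shows that every coordinate of $\partial_\zeta(h(s),r(s))$ is at least one. Fix $s$, and let $\pi_m(\zeta)\in[0,1]$ be the value of $p_m$ on the path. By monotonicity, for $\zeta\le\eta$,

$$\partial p_m/\partial h_m\le\pi_m'(\zeta),\qquad\Delta_m\le\pi_m(\zeta+\delta)-\pi_m(\zeta).$$

The averages of these quantities over $\zeta\in(0,\eta]$ are at most $1/\eta$ and $\delta/\eta$. By Jensen's inequality, the average of (A.8) is at most

$$C\big\{(\eta\kappa)^{-1/4}+(\delta/\eta)^{1/2}+\Lambda/(\delta\sqrt\kappa)\big\}\le C\eta.$$

For each choice of $q(s)$, some $\zeta$ thus makes the integral of the last sum in (A.7) at most $CT\eta$ in absolute value.

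*The endpoints.* By (A.1) and Lemma 1, removing the offset $\zeta$ at either endpoint changes $F$ by at most $CT\eta$. At $s=1$, the loadings and the scores are observed separately. The loadings contribute $K$, and the scores are handled by Lemma 4. Since $\lambda_m\le1+J_m$, the error from that lemma is at most $\sum_m\ln(1+2\lambda_m)\le CT/\sqrt\kappa\le CT\eta$. Integrating (A.7) over $s\in[0,1]$, we obtain

$$F(t,h,0)=K\Big(\omega h+t\int q\Big)+\sum_m\frac{n_m}2\Big\{\psi\Big(t_m\lambda_m\int p_m\Big)-t_m\lambda_m\int q_mp_m\Big\}+O(T\eta).$$

Under (L), inequality (A.5) bounds the main terms from below by $\Phi(t,h)$. Under (U), Jensen's inequality for $K$ and $\psi$, followed by the equality case of (A.5), bounds them from above by

$$\int_0^1\Big\{K(\omega h+tq(s))-\sum_m\frac{n_m}2\psi(-q_m(s))\Big\}ds\le\Phi(t,h).\qquad\square$$

### Proof of Theorems 1 and 2

The index $m$ may depend on $d$ in what follows, which gives the uniformity.

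**Step 1: the upper bound.** Fix $\eta\in(0,\varepsilon)$ and $\delta=\eta^3$. Put $t^+=(1+\varepsilon)\mathbf 1$ and $t=t^+-\eta\mathbf e_m\ge\mathbf 1$. Any estimator $w$ for model (1) can be simulated in the experiment $(t,h_m\mathbf e_m,0)$, where

$$E(w^\top u)^2\le E\|\langle uu^\top\rangle\|_{\rm op}\le p_m+E\|V\|_F.$$

Average over $h_m\in[0,\delta]$. By (A.1), Proposition 1 and (A.3),

$$\mathcal C_m(1)\le\frac{2\{F(t,\delta\mathbf e_m,0)-F(t,0,0)\}}{\delta J_m}+o(1)\le a+o(1),\qquad a=a_m(t,\delta\mathbf e_m).$$

Let $a^+=a_m(1+\varepsilon)$. Adding the two instances of (A.3) that compare $(t,\delta\mathbf e_m)$ and $(t^+,0)$ gives

$$\chi_m(t_ma)/t_m\le\chi_m(t_m^+a^+)/t_m^++\delta/\eta.$$

By (A.4), $t_ma\le t_m^+a^++2\eta$, so $a\le a^++3\eta$. Since $\eta$ is arbitrary, the upper bound in Theorem 1 follows.

**Step 2: estimation under a working prior.** Consider any prior for the $M$ signal matrices that has finite second moments. Suppose that its data law $\mathcal Q_X$ and the true data law $\mathcal P_X$ satisfy

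$$\mathrm{KL}(\mathcal P_X\|\mathcal Q_X)=o(J).\tag{A.9}$$

Draw $t$ uniformly from $[1-\varepsilon,1]$, with $\varepsilon\le1/2$, and form $Y$ as in Algorithm 1. Let $\sqrt{J_m}\hat S_t$ and $\sqrt{J_m}S_t$ be the posterior means of the $m$th signal matrix under the working and true priors. Let $w$ be a leading left singular vector of $\hat S_t$. We claim that

$$E(w^\top u)^2\ge a_m(1-\varepsilon)-o(1).\tag{A.10}$$

Taking the working prior to be the true one then completes the proof of Theorem 1.

By passing to subsequences, we may assume that $a_m(1-\varepsilon)\to a>0$. Fix $\delta\in(0,1/2)$. For the analysis only, add the observation of $u^{(m)}$ with $h_m$ uniform on $[\delta,2\delta]$. Let $\bar u,\bar\xi,S,V$ refer to the experiment $(t\mathbf 1,h_m\mathbf e_m,0)$. Expectations now include $t$ and $h_m$.

*(a) The matrix $\hat S_t$ is nearly of rank one.* Verdú's identity [20] states that, for a signal $W$ observed as $\sqrt t\,W$ plus standard Gaussian noise, the divergence between the two data laws at $t=1$ equals half the integral over $t\in[0,1]$ of the mean squared distance between the two posterior means. The mean is taken under the true law. Therefore

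$$E\|\hat S_t-S_t\|_F^2\le\frac{2\,\mathrm{KL}(\mathcal P_X\|\mathcal Q_X)}{\varepsilon J_m}=o(1).$$

For fixed $t$ and $h_m$, the mean of $\|S-S_t\|_F^2$ is the increase in $P_m$ caused by the added observation. No $P_l$ decreases, so by (A.1) this mean is at most

$$\frac2{J_m}\frac d{dt}\{F(t\mathbf 1,h_m\mathbf e_m,0)-F(t\mathbf 1,0,0)\}.$$

The difference in braces lies in $[0,\delta J_m]$. Averaging over $t$ gives $E\|S-S_t\|_F^2\le2\delta/\varepsilon$.

By (A.6) and (A.1), $E\|S-\bar u\bar\xi^\top\|_F^2\le C(\delta J_m)^{-1/2}=o(1)$. Thus $\mathcal D=\|\hat S_t-\bar u\bar\xi^\top\|_F$ satisfies $E\mathcal D^2\le6\delta/\varepsilon+o(1)$.

*(b) Neither factor vanishes.* Let $t^-=(1-\varepsilon)\mathbf 1$. By monotonicity, (A.1), Proposition 1 and (A.3),

$$E\|\bar u\|^2\ge\frac{2\{F(t^-,\delta\mathbf e_m,0)-F(t^-,0,0)\}}{\delta J_m}\ge a-o(1).$$

Similarly, for each fixed $t=1-\varepsilon+s$ with $s>0$, using also (A.4),

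$$P_m\ge\frac{2\{F(t^-+s\mathbf e_m,0,0)-F(t^-,0,0)\}}{sJ_m}\ge\frac{a^2}4-o(1).$$

Apply Lemma 3 to $W=u\xi^\top$ with increment $\kappa^{-1/4}$. The corresponding $\Delta$ is at most the increase in $P_m$ when all coordinates of $t\mathbf 1$ increase by that amount. Its average over $t$ is therefore at most $C\kappa^{-1/4}/\varepsilon$. Since $\Lambda\kappa^{-1/4}\to0$, it follows that $\|S\|_F^2-P_m\to0$ in probability.

Also $\|\bar u\|^2\le\langle\|u\|^2\rangle\to1$ and $\|S-\bar u\bar\xi^\top\|_F\to0$ in probability. Hence $\|\bar\xi\|^2\ge a^2/5$ with probability tending to one.

*(c) The angle.* Let $O=I_d-ww^\top$. The Eckart–Young theorem gives $\|O\hat S_t\|_F\le\mathcal D$, so $\|O\bar u\|\,\|\bar\xi\|\le2\mathcal D$. As $\|\bar u\|$ has bounded fourth moment,

$$E\|O\bar u\|^2\le20E\mathcal D^2/a^2+o(1).$$

By the conditional Jensen inequality,

$$E(w^\top u)^2\ge E(w^\top\bar u)^2=E\|\bar u\|^2-E\|O\bar u\|^2\ge a-\frac{120\,\delta}{\varepsilon a^2}-o(1).$$

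The estimator does not depend on $\delta$. Letting $\delta\downarrow0$ proves (A.10).

**Step 3: the prior of Section 2.3 satisfies (A.9).** Complete that prior with standard Gaussian scores. The posterior mean of $\theta v^\top$ is then $\sqrt t$ times the matrix in Algorithm 1, so $w=\hat u^{(m)}$.

Take $N$ and $c$ from Condition 3, and put $\nu=\lceil\Lambda\ln d\rceil$ and $H=\lceil(c+2)\nu\ln d\rceil$. Since $\kappa\le d$, all of $N,\nu,H$ are eventually at most $d$. Couple the rows of $u$ and $u'$ independently as in Condition 3. Round $\sqrt{\lambda_m}u_i'^{(m)}$ toward zero to the grid, and call the result $\theta_i^{\circ(m)}=\sqrt{\lambda_m}u_i^{\circ(m)}$. Because $\lambda_m\ge1/n_m\ge d^{-c}$, we have $\|u'-u^\circ\|^2\le(\|u'\|^2+1)/\nu^2$. Hence

$$\sum_mJ_mE\|u^{(m)}-u^{\circ(m)}\|^2\le o(J)+CT/\nu^2=o(J).\tag{A.11}$$

On an alphabet of size $j$, the uniform mixture of iid laws gives every sequence of length at most $d$ at least $(d+1)^{-j}$ times its probability under any iid law. This holds because the mixture is uniform over the possible vectors of counts. Apply this to the class labels, and to the entries for each class and dataset. The divergence of the law of the labels and $\theta^\circ$ from the working prior is then at most

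$$3\ln d+\{N+NM(4H+3)\}\ln(d+1)=O(N\Lambda^2\ln^3d)=o(J).\tag{A.12}$$

For one dataset, let $\mathcal P_\theta$ and $\mathcal Q_\theta$ be the laws given $\theta$ with spherical and Gaussian scores. They give $XX^\top$ the same mean, so

$$\mathrm{KL}(\mathcal P_\theta\|\mathcal Q_{\theta^\circ})=\mathrm{KL}(\mathcal P_\theta\|\mathcal Q_\theta)+\mathrm{KL}(\mathcal Q_\theta\|\mathcal Q_{\theta^\circ}).$$

By Lemma 4 the first term is at most $\frac12\ln(1+\|\theta\|^2)$. Its expectation, summed over $m$, is $O(M\ln d)=o(J)$.

The second term is at most $\frac n2\|\theta-\theta^\circ\|^2$, by conditioning on the scores. It is also at most the symmetrized divergence, which is bounded by $\frac n2\|\theta\theta^\top-\theta^\circ\theta^{\circ\top}\|_F^2$ because both covariances dominate $I_d$. The smaller of these two bounds is at most

$$J_m\{1+(\|u\|+\|u^\circ\|)^2\}\|u-u^\circ\|^2.$$

The rows are independent with bounded entries, and $E\|u^\circ\|^2\le C$. So this expression has expectation at most $CJ_mE\|u-u^\circ\|^2$.

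By the chain rule and convexity, $\mathrm{KL}(\mathcal P_X\|\mathcal Q_X)$ is at most (A.12) plus $\sum_mE\,\mathrm{KL}(\mathcal P_{\theta^{(m)}}\|\mathcal Q_{\theta^{\circ(m)}})$. With (A.11), this proves (A.9), and hence the first inequality of Theorem 2. The second is the upper bound of Theorem 1 applied to the spikes $(1-2\varepsilon)\lambda_m$, for which Conditions 1–2 hold with $\kappa/4$. □

### Proof of Theorem 3

We first show that

$$\sup\{|K(q)-\bar K(q)|:0\le q_m\le5\omega_m\text{ for all }m\}=o(T).\tag{A.13}$$

Put $\rho=k/d$, $\Gamma=T/k$ and $\gamma_m=s_mq_m\le5J_m/k$. In the normal means problem, let $\ell$ and $\ell_\tau$ be the likelihood ratios against pure noise of a relevant variable and of a variable of type $\tau$. Write $E_0$ and $E_1$ for expectations under noise and under relevance. Along subsequences, $\Gamma$ is bounded or tends to infinity.

If $\Gamma$ is bounded, then eventually $\bar K=0$. The chi-square bound gives

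$$K\le d\rho^2(E_0\ell^2-1)\le k\rho(e^{5b^2\Gamma}-1)=o(T).$$

Now let $\Gamma\to\infty$. We have

$$\frac Kk=E_1\ln(1-\rho+\rho\ell)+\frac{1-\rho}\rho E_0\ln(1-\rho+\rho\ell).$$

The second term lies in $[-1,0]$, and the first is within $\ln2$ of $E_1(\ln\ell-L)_+$. It remains to compare $\ln\ell$ with $\sum_mD_{G_{\tau m}}(\gamma_m)$.

Since $E_1(\ell/\ell_\tau)\le1$, we have $E_1|\ln(\ell_\tau/\ell)|\le I(\tau;y)+2$. In both cases of Condition 4, the possible tuples $(G_{\tau m})_m$ have an $\eta$-net of size $N_\eta$, independent of $d$, in the largest coordinatewise quadratic Wasserstein distance. Comparison with the uniform mixture over this net, as in [23], gives $I(\tau;y)\le\ln N_\eta+5\eta^2\Gamma/2$. Since $\eta$ is arbitrary, $I(\tau;y)=o(\Gamma)$.

Given $\tau$, the variable $\ln\ell_\tau$ has mean $\sum_mD_{G_{\tau m}}(\gamma_m)$. It is a sum of independent terms, the $m$th being $b\sqrt{\gamma_m}$-Lipschitz in $y_m$. Its variance is therefore at most

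$$\sum_mb^2\gamma_m\{1+\gamma_m\mathrm{Var}(G_{\tau m})\}.$$

This is $O(\Gamma)$ in case (i) and $O(\Gamma+\Gamma^2/M)$ in case (ii). Both are $o(\Gamma^2)$, which proves (A.13).

Define $\bar\Phi$ from $\bar K$ as $\Phi$ was defined from $K$. At a maximizer with active set $A$, the function $\bar K$ is bounded below by

$$q\mapsto kE\Big[\mathbf 1_A\Big\{\sum_mD_{G_{\tau m}}(s_mq_m)-L\Big\}\Big],$$

with equality at the current argument. This minorant is smooth and convex. Its partial derivatives there are $n_m\lambda_m\bar a_m/2$, with $\bar a_m\le1$. Hence (A.2) and (A.3) hold for $\bar\Phi$ and $\bar a_m$, restricted to constant vectors in case (ii). In particular, all maximizers have arguments in the range of (A.13).

In case (i), $T=O(J)$, so Proposition 1 holds for $\bar\Phi$. The proof of Theorem 1 uses only that proposition and (A.3) as properties of $\Phi$. It therefore applies unchanged.

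In case (ii), the function (2) is symmetric and supermodular. The coordinatewise maximum of all permutations of a maximizer is thus a constant maximizer, and we use it to define $a(t)=a_m(t)$. By (A.13), $\Phi(t\mathbf 1,0)-\bar\Phi(t\mathbf 1,0)=o(T)$. For fixed $t<t'$ in $[1/2,2]$, compare the increments of the two functions between $t$ and $t'$, using (A.3) and (A.4). This gives

$$t\,a(t)\le t'\,\bar a(t')+o(1),\qquad t\,\bar a(t)\le t'\,a(t')+o(1).$$

In the first inequality take $t'=1+\varepsilon$ and let $t\uparrow t'$. In the second take $t=1-\varepsilon$ and let $t'\downarrow t$. Theorem 1 then gives the result. □

### Proof of Corollary 1

The two types $\sigma=\pm1$ have the same function $D_G$. With $s=n\lambda/k$,

$$\bar\Phi(t\mathbf 1,0)=k\{Mf(t)-L\}_+,\qquad f(t)=\max_q\Big\{D_G(tsq)-\frac n{2k}\psi(-q)\Big\}.$$

If $Mf(t)<L$, then $\bar q=0$ and $\bar a(t)=0$. If $Mf(t)>L$, then both types are active and $\bar a(t)=2D_G'(ts\bar q)$.

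(a) Here $s\to\infty$. Since $0\le\gamma/2-D_G(\gamma)\le\frac12\ln(1+\gamma)$, relation (A.5) gives $Mf(t)/L\to\alpha\psi(t\lambda)/\psi(\lambda)$. When the types are active, $ts\bar q>2L/M\to\infty$, so $2D_G'(ts\bar q)\to1$.

(b) Here $s\to0$, and $2D_G'(\gamma)\to\mu^2$ as $\gamma\to0$. Hence $Mf(t)/L\to\alpha\psi(t\mu^2\lambda)/\psi(\mu^2\lambda)$. When the types are active, $\bar a(t)\to\mu^2$.

In both cases the claim follows from Theorem 3 with $\varepsilon$ small enough.

(c) Let $g,g'$ be independent draws from $G$. Jensen's inequality and Hoeffding's lemma give $D_G(\gamma)\le\ln Ee^{\gamma gg'}\le b^4\gamma^2/2$. Since $\psi(-q)\ge q^2/2$, the bound on $n$ implies $f(5/4)=0$. Theorem 3 with $\varepsilon=1/4$ completes the proof. □
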